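# Optimal Target Dimension for the Point-Distribution Similarity Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity between points and distributions was recently proposed as an invariant for dimensionality reduction. This paper asks how many dimensions are needed to preserve it when it is measured in the same way before and after the reduction. For $k$ clusters in a bounded domain, additive error $\varepsilon$, and any smooth radial kernel that is positive definite in all dimensions, we prove that the answer is
$$\max\big\{\varepsilon^{-1},\ \min\{(k/\varepsilon)^{2/3},\ \varepsilon^{-2}\}\big\}$$
up to one logarithmic factor. The upper bound holds simultaneously for all points of the domain. The lower bound holds for arbitrary nonlinear maps.

## 1. Introduction

Most guarantees for dimensionality reduction concern pairs of points. Classification and clustering often need only the average similarity of each point to each of $k$ groups. Zhang & Ting (2026) made this *point-distribution similarity* the invariant of their method, $\Psi$-DR.

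Their formulation represents each distribution in the reduced space by a center. A downstream algorithm, however, receives the reduced points and recomputes the distributions from them. Each point then has two roles: it is compared with the distributions, and it is part of one of them. Moving a point to repair its own similarities disturbs those of all other points. This raises the question studied here: *How many dimensions are needed for the reduced data to have the same point-distribution similarities as the original data?*

Random projection suggests $\varepsilon^{-2}$. Counting the $k$ constraints on each point suggests $k$. Both are wrong by polynomial factors. For $k=1/\varepsilon$, for example, the answer is $\varepsilon^{-4/3}$ up to a factor $\log^{1/3}(1/\varepsilon)$.

Our contributions are:

1. Constructing an embedding that preserves the invariant in $\tilde O(\varepsilon^{-1}+(k/\varepsilon)^{2/3})$ dimensions, regardless of the sample size and the input dimension.

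2. Proving that $\Omega((k/\varepsilon)^{2/3})$ dimensions are necessary for $\varepsilon^{-1/2}\le k\le\varepsilon^{-2}$.

3. Determining the optimal dimension for every $k\ge2$, up to a factor $\log(k/\varepsilon)$.

## 2. Related Work

Earlier bounds on the target dimension fall into three groups, according to what is preserved: pairwise distances, distances to terminals, and sums over the data.

For pairwise distances among $n$ points, the lemma of Johnson & Lindenstrauss (1984) is now known in sharp form (Larsen & Nelson, 2017; Alon & Klartag, 2017; Jain, 2026). In our setting this corresponds to clusters of one point each. For such clusters $k+1$ dimensions always suffice, so those lower bounds cannot exceed order $k$.

Terminal embeddings (Elkin et al., 2017) preserve the distances from every point of space to $k$ fixed points in $O(\varepsilon^{-2}\log k)$ dimensions (Narayanan & Nelson, 2019). From that work and Mahabadi et al. (2018) we take the idea of locating a point by convex duality and restoring its norm with an extra coordinate.

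Among results on sums, the closest is due to Backurs et al. (2024). A random projection to $\tilde O(\varepsilon^{-2})$ dimensions preserves a kernel density estimate at a fixed query. Luo et al. (2023) treat modes of such estimates, and Kpotufe & Sriperumbudur (2020) sketch the feature space. Two devices that we use are familiar from $k$-means: separating a leading subspace from a residual (Cohen et al., 2015), and setting aside a small distorted fraction of the data (Makarychev et al., 2019).

To our knowledge, the joint dependence on $k$ and $\varepsilon$ has not been determined for point-distribution similarity, and the regime $(k/\varepsilon)^{2/3}$ is new.

## 3. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be the ball of radius $R$ about the origin, and let $\nu_1,\dots,\nu_k$ be the empirical distributions of the clusters. Write $\mathbb E_c$ for expectation over $y\sim\nu_c$. For a radial kernel $\kappa(x,y)=\Phi(\|x-y\|^2/2)$, the point-distribution similarity is
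$$\sigma(x,\nu_c)=\mathbb E_c\,\kappa(x,y).$$

Zhang & Ting (2026) seek a map $f$ and centers $\bar z_c$ such that $\langle f(x),\bar z_c\rangle\approx\sigma(x,\nu_c)$ and the centers reproduce the distances between the kernel mean embeddings. This has an exact solution in $\mathbb R^k$: project the feature space onto the span of the $k$ means. We instead evaluate the same $\sigma$ on both sides.

*Problem* 3.1. Find $f:\mathcal X\to\mathbb R^p$ such that
$$\big|\mathbb E_c\,\kappa(f(x),f(y))-\mathbb E_c\,\kappa(x,y)\big|\le\varepsilon\qquad\text{for all }x\in\mathcal X,\ c\in[k].\tag{1}$$

Averaging (1) over $x$ shows that squared distances between kernel mean embeddings change by at most $4\varepsilon$. Thus (1) controls both quantities in the objective of $\Psi$-DR.

*Problem* 3.2. Determine $p^*(k,\varepsilon)$, the least $p$ for which Problem 3.1 is solvable for every $d$ and every family of at most $k$ distributions satisfying Assumption 5.2 below.

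Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\Phi$ and $R$. We always take $\varepsilon$ smaller than a constant depending on $\Phi$ and $R$, and write $L=\log(k/\varepsilon)$.

## 4. Problem Decomposition and Solution Strategy

Fix an integer $1\le r\le2\varepsilon^{-1/2}$, and put
$$\eta=r\varepsilon,\qquad m=\lceil L/\eta^2\rceil .$$
Note that $\eta^2\le4\varepsilon$. We keep $O(kr)$ directions exactly and project the rest at the coarse accuracy $\eta$.

**Selecting the Exact Subspace**

First-order changes of $\kappa$ are governed by $\kappa_1(x,y)=-\Phi'(\|x-y\|^2/2)$. Under Assumption 5.1 below, this kernel is positive definite. Let $\phi:\mathcal X\to\mathcal H$ be its feature map, and define
$$J:\mathcal H^k\to\mathbb R^d,\qquad J(\omega_1,\dots,\omega_k)=\sum_c\mathbb E_c[\langle\phi(y),\omega_c\rangle\,y].$$
For $r\ge2$, let $V$ be spanned by:

- the top $kr$ left singular vectors of $J$;
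- the top $kr$ eigenvectors of $\sum_c\mathbb E_c[yy^\top]$;
- all points of mass greater than $1/r$ in their cluster.

For $r=1$, let $V=\{0\}$. Write $x^\circ$ for the component of $x$ orthogonal to $V$.

**Locating Data Points**

A Gaussian matrix $G\in\mathbb R^{m\times d}$ is accurate enough on all but an $\varepsilon$ fraction of each cluster. We call these points *regular*.

To accommodate the other points, we translate the regular points of cluster $c$ by $\sqrt\varepsilon$ along a new axis $e_c$. This changes their similarities by only $O(\varepsilon)$. It also lets any other point adjust its similarity to $\nu_c$ by order $\sqrt\varepsilon\,\delta_c$, by taking coordinate $\delta_c$ on that axis. When $r=1$ these axes are omitted and $\delta=0$.

For $(u,\delta)\in\mathbb R^m\times\mathbb R^k$, put
$$\Delta_c(y)=\langle u,Gy^\circ\rangle+\sqrt\varepsilon\,\delta_c-\langle x^\circ,y^\circ\rangle .$$
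For a sufficiently large constant $C_0$, call the pair *admissible for $x$* if
$$|\mathbb E_c[\kappa_1(x,y)\Delta_c(y)]|\le C_0\varepsilon,\qquad \mathbb E_c[\Delta_c(y)^2]\le C_0\varepsilon\qquad\text{for all }c.\tag{2}$$
These constraints are convex in $(u,\delta)$.

**Post-processing: Restoring Norms**

The points of a cluster with $y^\circ\ne0$ have mass at most $1/r$ each. Distribute them greedily into $r$ bins, each of mass at most $2/r$. Every bin has its own padding axis, and the same $r$ axes serve all clusters.

---

**Algorithm 1** Invariant-preserving embedding

**Require:** Distributions $\nu_1,\dots,\nu_k$, accuracy $\varepsilon$, integer $r$.
**Ensure:** A map $f$ on $\mathcal X$.

1. Compute $V$. Choose $G$ and the regular points as in Lemma 5.4.
2. If $x$ is a regular point of cluster $c$, set $(u,\delta)=(Gx^\circ,\sqrt\varepsilon\,e_c)$. Let $w\in\mathbb R^{r+1}$ point along the axis of its bin, with $\|w\|^2=\|x^\circ\|^2-\|u\|^2$.
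3. Otherwise, find an admissible pair with $\|u\|^2+\|\delta\|^2\le\|x^\circ\|^2$. Let $w$ point along axis $r+1$, with $\|w\|^2=\|x^\circ\|^2-\|u\|^2-\|\delta\|^2$.
4. **Return** $f(x)=(x-x^\circ,\,u,\,\delta,\,w)$.

---

**Dimension Analysis:** The output has dimension $O(kr+L/(r\varepsilon)^2)$ for $r\ge2$, and $O(L/\varepsilon^2)$ for $r=1$. Balancing the two terms gives the exponent $2/3$.

## 5. Theoretical Analysis

Our main results are Theorems 5.8 and 5.9. Three lemmas establish the correctness of Algorithm 1, and two more give the lower bound. Table 1 lists them.

*Table 1.* Summary of the results.

| Result | Description | Reference |
|---|---|---|
| Residual gradients | Outside $V$, similarities have first-order sensitivity $O(1/r)$. | Lem. 5.3 |
| Regular points | A coarse projection places almost all the mass. | Lem. 5.4 |
| Remaining points | Every other point has an admissible position. | Lem. 5.5 |
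| Rigidity | The invariant keeps copies of a simplex together. | Lem. 5.6 |
| Rank | These copies reveal a matrix of high rank. | Lem. 5.7 |
| Optimal dimension | The bounds match up to a factor $L$. | Thms. 5.8, 5.9 |

**Assumption 5.1** (Smooth Radial Kernel). $\Phi(s)=\int e^{-ts}\,d\pi(t)$ for a probability measure $\pi$ on $[0,\infty)$ with $0<\int t^2d\pi<\infty$.

By Schoenberg (1938), such mixtures are the normalized continuous radial kernels that are positive definite in every dimension. The moment condition says that $\Phi$ is nonconstant and $C^2$ on $[0,\infty)$. Both $-\Phi'$ and $\Phi''$ are then positive and strictly decreasing. The Gaussian, Cauchy and inverse multiquadric kernels are examples.

**Assumption 5.2** (Clustered Data). The $\nu_c$ are probability measures on $\mathcal X$ with finite, pairwise disjoint supports.

This describes a partition of a dataset. The cluster sizes and the weights are arbitrary.

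For $\alpha\in\mathbb R^k$ and $\omega\in\mathcal H$, define $J_\alpha\omega=\sum_c\alpha_c\mathbb E_c[\langle\phi(y),\omega\rangle y^\circ]$. Call $\alpha$ *$r$-sparse* if it has at most $r$ nonzero entries.

**Lemma 5.3** (Residual Gradients). *For every $r$-sparse $\alpha$,*
$$\|J_\alpha\|_{\rm op}\lesssim\|\alpha\|/r,\qquad\|J_\alpha\|_{F}\lesssim\|\alpha\|/\sqrt r .$$

In particular, $g_c(x):=\mathbb E_c[\kappa_1(x,y)y^\circ]$ has norm $O(1/r)$. A projection of accuracy $\eta$ therefore causes first-order error $O(\eta/r)=O(\varepsilon)$.

Let $\mathcal K$ be the convex hull of two families of vectors:

- $\sqrt r\,J_\alpha\phi(x)$, for $x\in\mathcal X$ and $r$-sparse $\alpha$ with $\|\alpha\|\le1$;
- $\mathbb E_c[\psi(y)y^\circ]$, for $c\in[k]$ and $\mathbb E_c\psi^2\le1$.

**Lemma 5.4** (Regular Points). *There are $G\in\mathbb R^{m\times d}$ and a set of regular data points, of mass at least $1-\varepsilon$ in every cluster, with the following properties.*

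*(i) Each regular $x$ in cluster $c$ satisfies $0\le\|x^\circ\|^2-\|Gx^\circ\|^2\lesssim\eta$, and $(Gx^\circ,\sqrt\varepsilon\,e_c)$ is admissible for $x$.*

*(ii) $\|Gv\|\ge\|v\|-C_1\eta$ for all $v\in\mathcal K$, where $C_1$ is a constant.*

The remaining points have too little mass to disturb the distributions, so they can be moved freely.

**Lemma 5.5** (Remaining Points). *Every $x\in\mathcal X$ has an admissible pair with $\|u\|^2+\|\delta\|^2\le\|x^\circ\|^2$.*

We now describe the instance for the lower bound. Scaling the data by $\rho$ replaces $\Phi(s)$ by $\Phi(\rho^2s)$. Taking $\rho$ to be a small constant, we may assume that
$$R\ge\sqrt3,\qquad\Phi''(0)\le\tfrac65\Phi''(4).\tag{3}$$

Let $r\ge10$ be even, let $s\ge r$, and put $N=sr$. Take a sign matrix $W_0$ of order $N/2$ and set
$$W=W_0\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Index its rows and columns lexicographically by $[s]\times[r]$. We require $\|W\|_{\rm op}\le\Gamma\sqrt N$, where $\Gamma\ge1$ is an absolute constant.

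Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that sum to zero on each block $\{c\}\times[r]$. Since $W=PWP$, the matrix
$$\begin{pmatrix}\frac r{r-1}P&W/(\Gamma\sqrt N)\\ W^\top/(\Gamma\sqrt N)&\frac r{r-1}P\end{pmatrix}$$
is positive semidefinite. It is the Gram matrix of unit vectors $(a_{cj})$ and $(b_{cl})$. Each of these two families consists of $s$ mutually orthogonal regular simplices.

Take further orthonormal vectors $e_0,\dots,e_r,e'_0,\dots,e'_r$, orthogonal to both families, and write $[j,l;w]=(e_j+e'_l,\,w)$. We call $(j,l)$ the *cell* of this point.

The *grid instance* has a singleton cluster at the origin and at each $e_j$ and $e_l'$. For each $c\in[s]$ it also has three uniformly weighted *grid clusters*:
$$\mathsf A_c=\{[j,0;a_{cj}]\}_{j\in[r]},\qquad \mathsf B_c=\{[0,l;b_{cl}]\}_{l\in[r]},\qquad \mathsf T_c=\{[j,l;a_{cj}]\}_{j,l\in[r]} .$$
There are $3s+2r+3\le6s$ clusters in all.

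**Lemma 5.6** (Rigidity). *Suppose $r^2\varepsilon$ is below a small constant and $f$ satisfies (1) at the data points of the grid instance. Then there are unit vectors $a'_{cj},b'_{cl},z_{cjl}\in\mathbb R^p$ such that replacing the grid points by $[j,0;a'_{cj}]$, $[0,l;b'_{cl}]$ and $[j,l;z_{cjl}]$ changes each similarity between a grid point and a grid cluster by $O(\varepsilon)$. Moreover, for every $c$,*
$$\|\operatorname{avg}_l b'_{cl}\|^2\lesssim\varepsilon,\qquad\operatorname{avg}_{j,l}\|z_{cjl}-a'_{cj}\|^2\lesssim r\varepsilon,\tag{4}$$
*and, averaging over all five indices,*
$$\operatorname{avg}\,\langle z_{cjl},b'_{c'l'}\rangle^2\lesssim\varepsilon+1/N.\tag{5}$$

A single point has only $k$ similarities. By (4), however, the $r$ copies of $a_{cj}$ in $\mathsf T_c$ must share nearly the same vector, so that vector faces order $kr$ constraints. The proof rests on the classical fact that regular simplices minimize energy (see Cohn & Kumar, 2007), of which we prove the stable form that we need.

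**Lemma 5.7** (Rank). *There is a constant $c_0>0$ with the following property. If $r\le c_0s$ and $r^3s\varepsilon^2\le c_0$, then for a suitable $W_0$, every $f$ satisfying (1) at the data points of the grid instance has $p\gtrsim sr$.*

**Theorem 5.8** (Upper Bound). *Under Assumptions 5.1 and 5.2,*
$$p^*(k,\varepsilon)\lesssim\min\Big\{\frac L\varepsilon+L^{1/3}\Big(\frac k\varepsilon\Big)^{2/3},\ \frac L{\varepsilon^2}\Big\}.$$

One map serves every $x\in\mathcal X$, including points that arrive after the reduction.

**Theorem 5.9** (Lower Bound). *Under Assumptions 5.1 and 5.2, for every $k\ge2$,*
$$p^*(k,\varepsilon)\gtrsim\max\Big\{\frac1\varepsilon,\ \min\Big\{\Big(\frac k\varepsilon\Big)^{2/3},\ \frac1{\varepsilon^2}\Big\}\Big\}.$$
*This remains true if (1) is required only at the data points.*

## 6. Comparison between Different Formulations

Our results are theoretical, so Table 2 compares dimensions rather than experiments.

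*Table 2.* Target dimensions, ignoring logarithmic factors.

| Number of clusters | Free centers (sufficient) | Random projection (sufficient for a fixed query) | Problem 3.1 (necessary and sufficient) |
|---|---|---|---|
| $2\le k\le\varepsilon^{-1/2}$ | $k$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{-1/2}\le k\le\varepsilon^{-2}$ | $k$ | $\varepsilon^{-2}$ | $(k/\varepsilon)^{2/3}$ |
| $k\ge\varepsilon^{-2}$ | $k$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

For $k=\varepsilon^{-a}$ with $1/2<a<2$, the optimal dimension is polynomially larger than $k+1/\varepsilon$ and polynomially smaller than $\varepsilon^{-2}$. In this range our two bounds differ by only $O(L^{1/3})$.

## 7. Conclusion

We determined, up to one logarithm, the dimension needed for reduced data to keep their own point-distribution similarities. There are three regimes, with transitions at $k\approx\varepsilon^{-1/2}$ and $k\approx\varepsilon^{-2}$. The exponents are the same for all kernels satisfying Assumption 5.1.

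## A. Notations Used

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean (or Hilbert) norm and $\ell_1$ norm |
| $\Vert\cdot\Vert_{\rm op}$, $\Vert\cdot\Vert_F$ | Operator and Frobenius (Hilbert–Schmidt) norms |
| $\Vert\psi\Vert_c$ | $(\mathbb E_c\psi^2)^{1/2}$ |
| $\operatorname{avg}$, $\bar w$ | Uniform average over indices, and mean of a family of vectors |
| Similarity of clusters $c,c'$ | The average of $\sigma(x,\nu_{c'})$ over $x\sim\nu_c$ |

## B. Proof of Lemma 5.3

If $r=1$, then $\alpha$ has at most one nonzero entry $\alpha_c$. Both norms are at most $|\alpha_c|\,\mathbb E_c[\|\phi(y)\|\|y\|]\lesssim|\alpha_c|$.

Let $r\ge2$. The nuclear norm of $J$ is at most $\sum_c\mathbb E_c[\|\phi(y)\|\|y\|]\lesssim k$. Its $(kr+1)$-th singular value is therefore $O(1/r)$. Since $J_\alpha\omega=(J(\alpha_1\omega,\dots,\alpha_k\omega))^\circ$, the first bound follows.

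Similarly, $\sum_c\mathbb E_c[yy^\top]$ has trace at most $kR^2$, so $\sum_c\mathbb E_c\langle v,y^\circ\rangle^2\le R^2\|v\|^2/r$ for every $v$. By Cauchy–Schwarz, any functions $\psi_c$ satisfy
$$\Big\|\sum_c\mathbb E_c[\psi_c\,y^\circ]\Big\|^2\le\frac{R^2}r\sum_c\|\psi_c\|_c^2 .$$
Apply this to $\psi_c=\alpha_c\langle\phi(\cdot),\omega_i\rangle$ and sum over an orthonormal basis $(\omega_i)$ of $\mathcal H$. This gives the second bound. $\square$

## C. Proof of Lemma 5.4

Let $G_0$ have independent $N(0,1/m)$ entries, and put $Z(a,b)=\langle G_0a,G_0b\rangle-\langle a,b\rangle$. This is an average of $m$ independent centered subexponential variables. For $q=10L$, Bernstein's inequality gives
$$\|Z(a,b)\|_{L^q}\lesssim\big(\sqrt{q/m}+q/m\big)\|a\|\|b\|\lesssim\eta\|a\|\|b\|.$$

Call a data point $x$ regular if, for all $c$,
$$|Z(x^\circ,x^\circ)|\le C\eta\|x^\circ\|^2,\qquad|Z(x^\circ,g_c(x))|\le C\varepsilon,\qquad\big(\mathbb E_cZ(x^\circ,y^\circ)^2\big)^{1/2}\le C\eta .$$
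For a large constant $C$, each of these $2k+1$ conditions fails with probability at most $e^{-q}$, by Markov's inequality for the $q$-th moment. For the second we use $\|g_c(x)\|\lesssim1/r$, and for the third we use Minkowski's inequality.

Now $(2k+1)e^{-q}\le\varepsilon/(10k)$. By Markov's inequality and a union bound, with probability at least $0.9$ every cluster has irregular mass at most $\varepsilon$.

Set $G=G_0/\sqrt{1+C\eta}$. Then
$$\langle Ga,Gb\rangle-\langle a,b\rangle=\frac{Z(a,b)-C\eta\langle a,b\rangle}{1+C\eta}.$$
This gives the norm bound in (i). It also gives (2), because $\eta\|g_c(x)\|\lesssim\varepsilon$, $\eta^2\le4\varepsilon$, and the term $\sqrt\varepsilon\,\delta_c$ equals $0$ or $\varepsilon$.

For (ii) we use the matrix deviation inequality (Liaw et al., 2016, Theorem 1.1; the Gaussian case is due to Schechtman). For a bounded set $\mathcal K$ and a standard Gaussian vector $\gamma$, it states that
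$$\mathbb E\sup_{v\in\mathcal K}\big|\|G_0v\|-\|v\|\big|\lesssim m^{-1/2}\,\mathbb E\sup_{v\in\mathcal K}|\langle\gamma,v\rangle| .$$
It suffices to bound the last supremum over each of the two generating families.

For the first family, take a $1/2$-net of the unit sphere on each support of size $\min(r,k)$. There are at most $(5k)^r$ net points in all. The supremum of the seminorm $\alpha\mapsto\sqrt r\|J_\alpha^*\gamma\|$ is at most twice its maximum on these points. For fixed $\alpha$, Lemma 5.3 shows that this quantity has mean $O(1)$ and is $O(r^{-1/2})$-Lipschitz in $\gamma$. Gaussian concentration bounds the expected maximum by
$$O\big(1+r^{-1/2}\sqrt{r\log(5k)}\big)=O(\sqrt L).$$

For the second family, the supremum is $\max_c(\mathbb E_c\langle\gamma,y^\circ\rangle^2)^{1/2}$. Each term has mean at most $R$ and is $R$-Lipschitz in $\gamma$. The expected maximum is again $O(\sqrt L)$.

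Hence the deviation of $G_0$ on $\mathcal K$ is $O(\eta)$ with probability at least $0.9$. The set $\mathcal K$ has radius $O(1)$, so the same holds for $G$. Both events occur with probability at least $0.8$. $\square$

## D. Proof of Lemma 5.5

Put $\beta_c=\mathbb E_c\kappa_1(x,y)$, so that $\beta_c\ge\beta_0:=-\Phi'(2R^2)>0$. We seek $(u,\delta)$ in the ball of radius $\|x^\circ\|$ such that, for every $c$,
$$\big|\langle u,Gg_c(x)\rangle+\sqrt\varepsilon\,\beta_c\delta_c-\langle x^\circ,g_c(x)\rangle\big|\le C_2\varepsilon,\qquad\big\|\langle u,Gy^\circ\rangle-\langle x^\circ,y^\circ\rangle\big\|_c\le C_2\eta .$$
These conditions imply (2), since $\eta^2\le4\varepsilon$ and $|\delta_c|\le R$.

Suppose there is no such pair. The expressions inside the norms define an affine map from the ball into $\mathbb R^k\times\prod_cL^2(\nu_c)$, whose image misses the compact convex set given by the constraints. Strict separation yields $\alpha\in\mathbb R^k$ and functions $\psi_c$ with
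$$\langle x^\circ,v\rangle-\|x^\circ\|\,S>C_2\eta D,\tag{6}$$
where
$$v=J_\alpha\phi(x)+\sum_c\mathbb E_c[\psi_cy^\circ],\qquad S^2=\|Gv\|^2+\varepsilon\sum_c\alpha_c^2\beta_c^2,\qquad D=\frac{\|\alpha\|_1}r+\sum_c\|\psi_c\|_c .$$
For $r=1$ the second term of $S^2$ is absent. We show that $S\ge\|v\|-O(\eta D)$, which contradicts (6) when $C_2$ is large.

Sort the entries of $\alpha$ by decreasing magnitude and split them into blocks of size $r$. The Euclidean norm of each block after the first is at most $r^{-1/2}$ times the $\ell_1$ norm of the preceding block. The block norms therefore sum to at most $\|\alpha\|+\|\alpha\|_1/\sqrt r$. It follows that $v\in(D+\|\alpha\|/\sqrt r)\,\mathcal K$.

Since $\eta/\sqrt r=\sqrt{\eta\varepsilon}$, Lemma 5.4(ii) gives
$$\|Gv\|\ge\|v\|-C_1\eta D-C_1\sqrt{\eta\varepsilon}\,\|\alpha\|.\tag{7}$$
For $r=1$ we have $\eta=\varepsilon$ and $\|\alpha\|\le D$, and we are done.

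For $r\ge2$, put $\lambda=C_1\sqrt\eta/\beta_0$, which is at most $1$ for small $\varepsilon$. Since $(1-\lambda^2)^2+\lambda^2\le1$, Cauchy–Schwarz and (7) give
$$S\ge(1-\lambda^2)\|Gv\|+\lambda\sqrt\varepsilon\,\beta_0\|\alpha\|\ge(1-\lambda^2)\|v\|-C_1\eta D .$$
Finally, $\|v\|\lesssim D$ because $\|g_c(x)\|\lesssim1/r$. Hence $\lambda^2\|v\|\lesssim\eta D$. $\square$

## E. Proof of Lemma 5.6

If two cells differ in $h\in\{0,1,2\}$ positions, the kernel between grid points carrying unit vectors $w,w'$ is $K_h(\langle w,w'\rangle)$, where
$$K_h(g)=\Phi(h+1-g)=\sum_{i\ge0}\kappa_{h,i}\,g^i,\qquad\kappa_{h,i}=\int e^{-t(h+1)}\frac{t^i}{i!}\,d\pi(t)>0 .$$
On $[-1,1]$ we have $K_h'\asymp1$ and $K_h''\asymp1$. The function $K_1-K_2$ is increasing and convex there.

**Step 1: the singletons fix the cells.** The function $\Phi$ is decreasing, with derivative bounded away from zero on $[0,3]$. So (1) preserves the squared distance from every data point to every singleton up to $O(\varepsilon)$.

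Translate so that $f(0)=0$, and let $U$ have columns $f(e_j)$ and $f(e'_l)$. By polarization, $U^\top U-I$ has entries $O(\varepsilon)$. Since $r\varepsilon$ is small, the Neumann series shows the same for $(U^\top U)^{-1}-I$.

For a grid point $x$, let $\chi_x$ be the $0/1$ vector, with two ones, that marks its cell. Then $\|f(x)\|^2=3+O(\varepsilon)$, and $U^\top f(x)-\chi_x$ has entries $O(\varepsilon)$. In particular $\|U^\top f(x)\|_1=O(1)$. Hence, for grid points $x$ and $y$,
$$f(x)^\top U(U^\top U)^{-1}U^\top f(y)=\langle\chi_x,\chi_y\rangle+O(\varepsilon).$$

The component of $f(x)$ orthogonal to the columns of $U$ thus has squared norm $1+O(\varepsilon)$. Normalize these components to obtain $a'_{cj}$, $b'_{cl}$ and $z_{cjl}$. The resulting grid points have the same inner products as the points $f(x)$, up to $O(\varepsilon)$. As $\Phi$ is Lipschitz, this proves the first assertion.

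**Step 2: simplices remain nearly regular.** Let $g_0=-1/(r-1)$. For unit vectors $w=(w_1,\dots,w_r)$, define
$$\mathcal E_h(w)=r^{-2}\sum_{i\ne j}\big[K_h(\langle w_i,w_j\rangle)-K_h(g_0)\big].$$
We have $\sum_{i\ne j}(\langle w_i,w_j\rangle-g_0)=r^2\|\bar w\|^2$. Taylor expansion at $g_0$, applied to $K_h$ and to $K_1-K_2$, therefore gives
$$\mathcal E_h(w)\asymp\|\bar w\|^2+r^{-2}\sum_{i\ne j}(\langle w_i,w_j\rangle-g_0)^2,\qquad\mathcal E_1(w)\ge\mathcal E_2(w)\ge0.\tag{8}$$

The self-similarities of $\mathsf A_c$ and $\mathsf B_c$ change by $\mathcal E_1(a'_c)$ and $\mathcal E_1(b'_c)$, so both quantities are $O(\varepsilon)$. This proves the first bound in (4). It also shows that the Gram matrix of $a'_c$ is within $O(r\sqrt\varepsilon)$ of that of a regular simplex in Frobenius norm. Its operator norm is thus at most $10/9+O(r\sqrt\varepsilon)\le5/4$.

**Step 3: the means stay together.** Fix $c$ and omit it from the notation. Consider the kernel
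$$\Lambda\big((i,w),(j,w')\big)=K_2(\langle w,w'\rangle)+\mathbf 1_{i=j}\,(K_1-K_2)(\langle w,w'\rangle).$$
It is the kernel between grid points whose cells have different second coordinates. By the power series, it is positive semidefinite even after subtracting $\kappa_{2,1}\langle w,w'\rangle$.

In its feature space, let $\mu$ be the mean of $\{(j,a'_j)\}_j$, let $\tau_l$ be the mean of $\{(j,z_{jl})\}_j$, and let $\tau=\operatorname{avg}_l\tau_l$. In the original instance all these means coincide; let $S_0$ be their squared norm there.

We have $\|\mu\|^2=S_0+\mathcal E_2(a')=S_0+O(\varepsilon)$. The similarity of $\mathsf A_c$ and $\mathsf T_c$ is $\langle\mu,\tau\rangle$, so $\langle\mu,\tau\rangle=S_0+O(\varepsilon)$. Separating pairs with equal $l$, the change in the self-similarity of $\mathsf T_c$ is
$$\|\tau\|^2-S_0+r^{-2}\sum_l\big[\mathcal E_1(z_{\cdot l})-\mathcal E_2(z_{\cdot l})\big].$$
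This is $O(\varepsilon)$, and the sum is nonnegative by (8). Thus $\|\tau\|^2\le S_0+O(\varepsilon)$, and so $\|\tau-\mu\|^2\lesssim\varepsilon$. We conclude that
$$\|\bar z-\bar a'\|^2\lesssim\varepsilon,\qquad|\langle\tau-\mu,\mu\rangle|\lesssim\varepsilon.\tag{9}$$

**Step 4: the copies stay together.** Put
$$\xi_{jl}=z_{jl}-a'_j,\qquad F_j(w)=K_1(\langle w,a'_j\rangle)+\sum_{i\ne j}K_2(\langle w,a'_i\rangle).$$
By (9),
$$\operatorname{avg}_{j,l}\big[F_j(z_{jl})-F_j(a'_j)\big]=r\langle\tau-\mu,\mu\rangle=O(r\varepsilon).\tag{10}$$

The gradient of $F_j$ at $a'_j$ is
$$\big(K_1'(1)-K_2'(g_0)\big)a'_j+K_2'(g_0)\,r\bar a'+\zeta_j,\qquad\zeta_j=\sum_{i\ne j}\big[K_2'(\langle a'_i,a'_j\rangle)-K_2'(g_0)\big]a'_i .$$
Step 2 gives $\operatorname{avg}_j\|\zeta_j\|^2\lesssim r\varepsilon$.

Write $\varphi=\Phi''(4)$. Then $K_1'(1)-K_2'(g_0)=\int_1^{3-g_0}\Phi''\ge2\varphi$. Also $\langle\xi_{jl},a'_j\rangle=-\|\xi_{jl}\|^2/2$, since $z_{jl}$ and $a'_j$ are unit vectors. By (3) and Step 2, the second-order Taylor remainder is at most
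$$\tfrac12\Phi''(0)\sum_i\langle\xi_{jl},a'_i\rangle^2\le\tfrac12\cdot\tfrac65\cdot\tfrac54\,\varphi\|\xi_{jl}\|^2=\tfrac34\varphi\|\xi_{jl}\|^2 .$$
Consequently,
$$F_j(z_{jl})-F_j(a'_j)\le-\tfrac14\varphi\|\xi_{jl}\|^2+K_2'(g_0)\,r\langle\bar a',\xi_{jl}\rangle+\langle\zeta_j,\xi_{jl}\rangle .$$

The middle term averages to $K_2'(g_0)\,r\langle\bar a',\bar z-\bar a'\rangle$, which is $O(r\varepsilon)$ by Step 2 and (9). With $X=\operatorname{avg}\|\xi_{jl}\|^2$, equation (10) now gives $X\lesssim r\varepsilon+\sqrt{r\varepsilon X}$. Hence $X\lesssim r\varepsilon$, completing (4).

**Step 5: second moments.** Let $Y$ be either $\bigcup_c\mathsf T_c$ or $\bigcup_c\mathsf B_c$. The average of the kernel over $Y\times Y$ changes by $O(\varepsilon)$. With $q=e^{-t}$,
$$e^{-th}=\big(q+(1-q)\mathbf 1_{j=j'}\big)\big(q+(1-q)\mathbf 1_{l=l'}\big).$$
So $\kappa_{h,i}-\kappa_{2,i}$ is a positive semidefinite kernel on cells. By the Schur product theorem, the degree-$i$ term of the power series has average at least $\kappa_{2,i}\operatorname{avg}\langle w,w'\rangle^i\ge0$.

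The degree-zero term does not change. In the original instance, the other terms total $O(\operatorname{avg}|\langle w,w'\rangle|)=O(1/N)$. In the new configuration, therefore,
$$\|\operatorname{avg}_Y ww^\top\|_F^2=\operatorname{avg}\langle w,w'\rangle^2\lesssim\varepsilon+1/N .$$
The left side of (5) is the Frobenius inner product of these two second-moment matrices. Cauchy–Schwarz gives (5). $\square$

## F. Proof of Lemma 5.7

**Choice of $W_0$.** We use the counting argument of Alon, Frankl & Rödl (1985). Warren (1968) proved that $n$ real polynomials of degree at most $D$ in $\ell\le n$ variables have at most $(4eDn/\ell)^\ell$ strict sign patterns.

Let $M=N/2$. Writing a matrix as a product of two factors shows that $M\times M$ matrices of rank at most $q$, for $1\le q\le M/2$, have at most $(4eM/q)^{2Mq}$ strict sign patterns. Fix an absolute $\theta>0$ so that this is at most $2^{M^2/10}$ whenever $q\le4\theta M$.

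By Hoeffding's inequality, a random sign matrix agrees with a given pattern on three quarters of its entries with probability at most $e^{-M^2/8}$. Its operator norm is $O(\sqrt M)$ with probability at least $1/2$. Hence there is a $W_0$ that meets the norm requirement and satisfies
$$\operatorname{avg}|Z_0-W_0|\ge\tfrac14\qquad\text{whenever }\operatorname{rank}Z_0\le2\theta N.\tag{11}$$
Indeed, a nonzero matrix violating (11) could be perturbed, without increasing its rank, to have no zero entries. Its signs would then agree with $W_0$ on more than three quarters of the entries.

**Reading $W$ from the similarities.** The hypotheses imply $r^2\varepsilon=\sqrt{r^3s\varepsilon^2\cdot r/s}\le c_0$, so Lemma 5.6 applies. Put $\kappa_*=\kappa_{1,1}-\kappa_{2,1}>0$ and
$$v_{c'l}=b'_{c'l}+(\kappa_{2,1}/\kappa_*)\,r\,\bar b'_{c'} .$$
By (4), $\|v_{c'l}\|\le2$ when $c_0$ is small.

Expanding at zero, $r$ times the similarity of $[j,l;z]$ to the new cluster $\mathsf B_{c'}$ equals
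$$K_1(0)+(r-1)K_2(0)+\kappa_*\langle z,v_{c'l}\rangle+O\Big(\sum_{l'}\langle z,b'_{c'l'}\rangle^2\Big).$$
The same expansion holds in the original instance. There $\bar b_{c'}=0$ and the remainder is $O(r/N)$. Comparing the two and using (5), we obtain
$$\operatorname{avg}_{c,j,c',l}\Big|\langle z_{cjl},v_{c'l}\rangle-\frac{W_{cj,c'l}}{\Gamma\sqrt N}\Big|\lesssim r\varepsilon+\frac rN.\tag{12}$$

**Removing the dependence of $z$ on $l$.** For each $l$, the matrix $\sum_{c'}v_{c'l}v_{c'l}^\top$ has trace at most $4s$. Let $\Pi_l$ project onto its eigenvectors with eigenvalue above $4/\theta$. Then $\operatorname{rank}\Pi_l\le\theta s$. With $\xi_{cjl}=z_{cjl}-a'_{cj}$, define
$$Z_{cj,c'l}=\langle a'_{cj},v_{c'l}\rangle+\langle\xi_{cjl},\Pi_lv_{c'l}\rangle .$$
The first summand has rank at most $p$. In the second, the columns with a given $l$ have rank at most $\theta s$. Thus $\operatorname{rank}Z\le p+\theta N$.

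By (4), the omitted part satisfies
$$\operatorname{avg}\langle\xi_{cjl},(I-\Pi_l)v_{c'l}\rangle^2\le\frac4{\theta s}\operatorname{avg}\|\xi_{cjl}\|^2\lesssim\frac{r^2\varepsilon}N .$$
Together with (12), this gives
$$\operatorname{avg}|\Gamma\sqrt N\,Z-W|\lesssim\sqrt{r^3s\varepsilon^2}+\sqrt{r/s}+\sqrt{r^2\varepsilon}\le3\sqrt{c_0}.$$

The odd rows and columns of $W$ form $W_0$, and restricting to them multiplies the average by at most $4$. For small $c_0$ the restricted average is below $1/4$. Then (11) forces $p+\theta N>2\theta N$, that is, $p>\theta sr$. $\square$

## G. Proof of Theorem 5.8

Algorithm 1 is well defined by Lemmas 5.4 and 5.5. It gives every point an admissible pair, and $\|f(x)\|^2-\|x\|^2\in\{0,\varepsilon\}$.

Fix $x\in\mathcal X$ and $c\in[k]$. For a regular $y$ in cluster $c$,
$$\tfrac12\|f(x)-f(y)\|^2=\tfrac12\|x-y\|^2-\Delta_c(y)-\langle w(x),w(y)\rangle+O(\varepsilon).$$
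The padding term vanishes unless $x$ is regular and $y$ lies in the bin with the same axis. In that case it is $O(\eta)$, and the bin has mass at most $2/r$. Its first and second moments are therefore $O(\varepsilon)$.

The irregular points have mass at most $\varepsilon$, and $0\le\kappa\le1$. Since $\Phi''$ is bounded, Taylor's theorem and (2) give
$$\mathbb E_c\big[\kappa(f(x),f(y))-\kappa(x,y)\big]=\mathbb E_c[\kappa_1\Delta_c]-\mathbb E_c[\mathbf 1_{y\text{ irregular}}\,\kappa_1\Delta_c]+O(\varepsilon).$$
The first term is $O(\varepsilon)$ by (2). The second is $O(\sqrt{\varepsilon\,\mathbb E_c\Delta_c^2})=O(\varepsilon)$ by Cauchy–Schwarz. Dividing $\varepsilon$ by a constant at the outset gives (1).

It remains to choose $r$. The choice $r=1$ gives dimension $O(L/\varepsilon^2)$. Let $r_*=(L/(k\varepsilon^2))^{1/3}$. If $r_*\le1$, then $L/\varepsilon^2\le L^{1/3}(k/\varepsilon)^{2/3}$ and we are done. Otherwise take $r=\lceil\min\{r_*,\varepsilon^{-1/2}\}\rceil$. Then
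$$kr+\frac L{(r\varepsilon)^2}\le3kr_*+\frac L\varepsilon=3L^{1/3}\Big(\frac k\varepsilon\Big)^{2/3}+\frac L\varepsilon .$$
The resulting bound is increasing in $k$, so it also covers fewer than $k$ clusters. $\square$

## H. Proof of Theorem 5.9

The bound $1/\varepsilon$ follows from the argument of Welch (1974). Take the singleton $\{0\}$ and the uniform distribution on $n\ge1/\varepsilon$ orthonormal vectors. As in Step 1 of Appendix E, the images of these vectors can be replaced by unit vectors $w_i\in\mathbb R^p$ at a cost of $O(\varepsilon)$. The self-similarity of the second cluster then gives
$$K_0(0)+O(\varepsilon)\ \ge\ \operatorname{avg}_{i,j}K_0(\langle w_i,w_j\rangle)\ \ge\ K_0(0)+\kappa_{0,2}\|\operatorname{avg}_iw_iw_i^\top\|_F^2\ \ge\ K_0(0)+\frac{\kappa_{0,2}}p .$$
Hence $p\gtrsim1/\varepsilon$. This proves the theorem for $k\le C\varepsilon^{-1/2}$, for any fixed constant $C$.

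Now let $C\varepsilon^{-1/2}\le k\le\varepsilon^{-2}/C$, with $C$ large. Put $s=\lfloor k/6\rfloor$, and let $r$ be the largest even integer not exceeding $(c_0/(s\varepsilon^2))^{1/3}$. The upper bound on $k$ gives $r\ge10$, and the lower bound gives $r\le c_0s$. Lemma 5.7 yields
$$p\gtrsim sr\asymp(k/\varepsilon)^{2/3}.$$

For larger $k$, monotonicity of $p^*$ in $k$ gives $p^*\gtrsim\varepsilon^{-2}$. $\square$

## I. Limitation

A logarithmic gap remains between the two bounds. The constants depend on the radius relative to the bandwidth, and for the Gaussian kernel our upper-bound constant grows exponentially in $R^2$. Assumption 5.1 excludes data-dependent kernels such as the Isolation kernel. The map of Algorithm 1 need not be continuous, and we do not claim linear running time.

The lower bound uses distributions with atoms. Repeating points makes its clusters balanced and arbitrarily large, but we do not know whether distributions without heavy atoms need fewer dimensions.
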